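# Representations Limit Weak-to-Strong Generalization: Sharp Trade-offs and Extremal Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

In weak-to-strong generalization (W2SG), a student finetuned on a weaker teacher's outputs becomes more accurate than the teacher. Xue, Li and Mirzasoleiman explain this through two operators built from the models' representations, and exhibit a task on which the student wins. These operators do not depend on the task, so they also fix the outcome on every other task. We determine how favorable the overall outcome can be. If the student loses at most $\eta$ on every task, its largest possible gain on any task is $(\frac{3}{4\pi}+o(1))\,\eta\log\frac1\eta$. Each direction of task space on which it loses can support $(\frac{3}{4\pi^2}+o(1))\log^2\frac1\gamma$ directions on which it gains $\gamma$, and no more. If the operators commute up to $\delta$, the largest possible gain is $(\frac2\pi+o(1))\,\delta\log\log\frac1\delta$. Finally, bootstrapping through $L$ students improves the first trade-off by a factor of roughly $L$, until it saturates at $\Theta(\sqrt\eta)$. All bounds are dimension-free and are matched by explicit representations.

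## 1 Introduction

A supervisor cannot always match the model it trains. Burns et al. (2023) studied this situation by finetuning a strong model on the outputs of a weak one, and found that the student often outperforms its teacher. Whether it has done so on a given task is hard to check, because the true labels are what the supervisor lacks. Guarantees that hold across tasks are therefore especially valuable.

Xue, Li and Mirzasoleiman (2025), henceforth XLM, provide a basis for such guarantees. They associate operators $P_{\rm w}$ and $P_{\rm s}$ with the two representations. They show that $P_{\rm s}(I-P_{\rm w})$ determines the distance between the student and the *strong ceiling*, which is the strong model trained on true labels. The norm of this matrix bounds that distance for all tasks at once. Their comparison of the student with its *teacher*, however, concerns one task. In their example, the student's gain on that task comes with a larger loss on another.

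We ask how far this can be improved. Can well-chosen representations give a large gain somewhere and almost no loss anywhere? Can they help on many tasks and hurt on few?

We show that the exchange rate between gains and losses can be made unbounded, but only at specific logarithmic speeds. We then treat bootstrapping, where the rate improves polynomially. Finally, we show that the gain is controlled by the skew-symmetric part of XLM's matrix.

| Ratio | Least-squares teacher, as in XLM's example | Best possible, to leading order |
|---|---|---|
| Largest gain to largest loss $\eta$ | $\le1$ | $\frac{3}{4\pi}\log\frac1\eta$ |
| Directions gaining $\gamma$ to directions losing | $\le1$ | $\frac{3}{4\pi^2}\log^2\frac1\gamma$ |
| Largest gain to commutator norm $\delta$ | $\le1$ | $\frac2\pi\log\log\frac1\delta$ |
| First ratio, with unlimited bootstrapping | $\le1$ | $\Theta(\eta^{-1/2})$ |

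## 2 Related Work

Charikar et al. (2024) bound the gain from below by the student's misfit to the teacher, for targets in the student's convex class. The closest limit on the gain is due to Medvedev et al. (2025). For a teacher that is optimal in its feature space, they show that the student's error is at least of the order of the square of the teacher's error. Oliveira and Paquette (2026) derive this quadratic improvement by random matrix methods. Li and Cai (2026) certify the sign of the gain using a few true labels. Dong et al. (2025) and Wu et al. (2026) study regimes in which the teacher's sampling variance matters, a mechanism outside our setting.

Compared to these works, we fix the representations and compare different tasks. We know of no earlier sharp result of this kind. Mathematically, we quantify the failure of the matrix square to be monotone, a subject related to Strang's (1962) bounds on $AB+BA$. Our proofs borrow several tools:

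- Positive definite Schur multipliers, as in Bhatia and Parthasarathy (2000).
- Eigenvalue decay for Lyapunov equations, from Penzl (2000) and Beckermann and Townsend (2017).
- Exponentially clustered nodes, from Newman (1964) and Trefethen et al. (2021).
- Triangular truncation (Kwapień and Pełczyński, 1970). Aleksandrov and Peller (2011) found an analogous $\log\log$ law for the matrix absolute value.
- Rotation by a loop of projections, known in physics as a geometric phase (Anandan and Pines, 1989).

## 3 W2SG from an All-Tasks Perspective

### 3.1 Preliminaries

**Notations.** Matrix norms are operator norms, logarithms are natural, and all implied constants are absolute.

**Models.** A task is a square-integrable target function $y$. Population ridge regression on a fixed representation maps $y$ to $K(K+\beta I)^{-1}y$, where $K$ is the kernel operator. We write $W$ and $S$ for the weak and strong models' maps. They are the population versions of $P_{\rm w}$ and $P_{\rm s}$. The teacher outputs $Wy$, the ceiling outputs $Sy$, and the student outputs $SWy$.

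**Evaluation.** The student's gain on task $y$ is
$$g(y)=\mathrm{Err}_{\rm w}-\mathrm{Err}_{\rm w2s}=\|y-Wy\|^2-\|y-SWy\|^2=\langle y,Gy\rangle,$$
where
$$G=(I-W)^2-(I-SW)^\top(I-SW).$$
Under XLM's assumptions, the same formula describes the finite-sample gain up to $o(1)$, with their matrices in place of $W$ and $S$ (Lemma B.1). We define
$$\mathrm{Gain}=\max_{\|y\|\le1}g(y),\qquad \mathrm{Harm}=\max_{\|y\|\le1}\,(-g(y)).$$

### 3.2 Setting: arbitrary positive contractions

We allow any symmetric matrices $0\preceq W,S\preceq I$, of any size $n$. This covers ridge regression, least squares and early-stopped gradient flow on all finite-dimensional representations, because $G$ vanishes on the orthogonal complement of the two models' features.

Conversely, every $0\preceq W\prec I$ is a ridge map. Take the uniform distribution on $n$ inputs and give input $i$ the representation $\sqrt n\,(\beta W(I-W)^{-1})^{1/2}e_i$. Such bounded representations fall under XLM's Example 3.4.

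In XLM's Example 4.2, $W$ and $S$ tend to rank-one projections. With signal strength $\rho$, the student gains $\rho(1-\rho)$ on the intended task. It loses $1-\rho$ when the task is the teacher's own feature. This pattern holds for every least-squares teacher.

**Proposition 3.1.** *If $W$ is a projection, then the $j$-th largest eigenvalue of $G$ is at most the $j$-th largest eigenvalue of $-G$, for every $j$ and every matrix $S$. Also, $\mathrm{Gain}\le\|SW-WS\|$.*

Any improvement must therefore come from a regularized teacher.

### 3.3 Harm limits the size of the gain

**Intuition.** On an eigenvector of $W$, the teacher only shrinks the target, and the student cannot undo this. Gains arise when a task mixes directions that the teacher shrinks by different amounts. Call $\log\frac{1-w}{w}$ the *scale* of an eigenvalue $w$. Each unit of scale can contribute $\eta/2\pi$ to the gain, and the usable scales fill an interval of length $\frac32\log\frac1\eta$.

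**Theorem 3.2 (Main result).** *For every $\eta\in(0,1)$, every pair with $\mathrm{Harm}\le\eta$ satisfies*
$$\mathrm{Gain}\le\frac{3}{4\pi}\,\eta\log\frac1\eta+7\eta .$$
*Conversely, for all small $\eta$ there is a pair with $\mathrm{Harm}\le\eta$ and*
$$\mathrm{Gain}\ge\frac{3}{4\pi}\,\eta\log\frac1\eta-O\Big(\eta\log\log\frac1\eta\Big).$$
*For this pair, the ceiling's error is $o(1)$ times the teacher's error, uniformly over tasks.*

Thus a student that gains $\gamma$ on some task loses at least $(\frac{4\pi}{3}-o(1))\,\gamma/\log\frac1\gamma$ on another, as $\gamma\to0$. The last sentence of the theorem shows that the optimal rate is attained by a strong model that is better on every task when given true labels.

### 3.4 Harm limits the breadth of the gain

One might accept large losses on a few tasks in return for gains on many. Let $N_+(\gamma)$ be the number of eigenvalues of $G$ that are at least $\gamma$. This is the largest dimension of a linear family of tasks on which $g(y)\ge\gamma\|y\|^2$. Let $N_-(\eta)$ be the number of eigenvalues below $-\eta$.

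**Theorem 3.3.** *Let $\Lambda=\log\frac1\gamma$. As $\gamma\to0$, uniformly over all pairs,*
$$N_+(\gamma)\le\Big(\frac{3}{4\pi^2}+o(1)\Big)\Lambda^2\;N_-(\gamma/\Lambda^4).$$
*Conversely, there is a pair for which $G$ has exactly one negative eigenvalue, all its other eigenvalues are at least $\gamma$, and $N_+(\gamma)\ge(\frac{3}{4\pi^2}-o(1))\Lambda^2$.*

*Remark.* A student can therefore beat its teacher on a whole hyperplane of an $n$-dimensional task space. The best uniform gain on such a hyperplane is $\exp(-(2\pi/\sqrt3+o(1))\sqrt n)$. The elementary inequality $\operatorname{tr}G\le0$ would only give the bound $O(1/n)$.

The upper bounds are proved in Appendix A, and the examples are built in Appendix C.

## 4 A Case Study on Bootstrapping

Burns et al. (2023) also pass supervision through intermediate models, each trained on its predecessor's outputs. With $L$ students, $S$ is replaced by a product $S_L\cdots S_1$ of positive contractions. Let $\Gamma_L(\eta)$ be the supremum of Gain over all teachers and all such chains with $\mathrm{Harm}\le\eta$.

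**Theorem 4.1.** *There is $\eta_0>0$ such that, for all $0<\eta\le\eta_0$ and $L\ge1$,*
$$\Gamma_L(\eta)=\Theta\Big(L_*\,\eta\,\log\frac{2}{L_*^2\,\eta}\Big),\qquad L_*=\min(L,\eta^{-1/2}).$$

A chain helps because it need not be symmetric. One student can only shrink the teacher's output along fixed axes. A chain can rotate it, and the accompanying shrinkage falls as $1/L$. Bootstrapping thus raises the best gain from order $\eta\log\frac1\eta$ to order $\sqrt\eta$, and $\Theta(\eta^{-1/2})$ stages are necessary and sufficient for this.

## 5 Bounding the Gain Without Labels

XLM's label-free metric is $\|M\|$, where $M=S(I-W)$. This norm does not reveal whether any gain is available. If $S$ and $W$ commute, then $G\preceq0$, although $\|M\|$ can take any value in $[0,1]$. The relevant part of $M$ is its skew-symmetric part, since $M^\top-M=SW-WS$.

**Theorem 5.1.** *As $\delta\to0$,*
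$$\sup\big\{\mathrm{Gain}:\|SW-WS\|\le\delta\big\}=\frac2\pi\,\delta\log\log\frac1\delta+O(\delta).$$

Nearly commuting operators therefore rule out a substantial gain on every task. The linear bound of Proposition 3.1 fails for regularized teachers, but only by an iterated logarithm.

## 6 Conclusion

When W2SG is driven by fixed representations, a gain on one task forces a loss on another. We found the optimal exchange rates, in size and in dimension, and the exact order by which bootstrapping improves the first. The extremal teachers have spectra spread over many scales and the logarithms grow slowly, so the practical content lies mainly in the upper bounds. Our results concern squared loss and linear heads. Nonlinear students and the leading constant in Theorem 4.1 remain open.

## References

- A. Aleksandrov, V. Peller. Estimates of operator moduli of continuity. *J. Funct. Anal.*, 2011.
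- J. Anandan, A. Pines. Non-Abelian geometric phase from incomplete quantum measurements. *Phys. Lett. A*, 1989.
- B. Beckermann, A. Townsend. On the singular values of matrices with displacement structure. *SIAM J. Matrix Anal. Appl.*, 2017.
- R. Bhatia, K. R. Parthasarathy. Positive definite functions and operator inequalities. *Bull. London Math. Soc.*, 2000.
- C. Burns et al. Weak-to-strong generalization: Eliciting strong capabilities with weak supervision. arXiv:2312.09390, 2023.
- M. Charikar, C. Pabbaraju, K. Shiragur. Quantifying the gain in weak-to-strong generalization. NeurIPS, 2024.
- Y. Dong, Y. Li, Y. Li, J. D. Lee, Q. Lei. Discrepancies are virtue: Weak-to-strong generalization through lens of intrinsic dimension. ICML, 2025.
- S. Kwapień, A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Math.*, 1970.
- R. Li, X. Cai. Accuracy is not value: Choosing weak supervisors by what the student inherits. arXiv:2611.08959, 2026.
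- M. Medvedev, K. Lyu, D. Yu, S. Arora, Z. Li, N. Srebro. Weak-to-strong generalization even in random feature networks, provably. ICML, 2025.
- D. J. Newman. Rational approximation to $|x|$. *Michigan Math. J.*, 1964.
- D. Oliveira, E. Paquette. Quadratic weak-to-strong generalization in random feature networks via random matrix theory. arXiv:2610.09044, 2026.
- T. Penzl. Eigenvalue decay bounds for solutions of Lyapunov equations: the symmetric case. *Systems Control Lett.*, 2000.
- G. Strang. Eigenvalues of Jordan products. *Amer. Math. Monthly*, 1962.
- L. N. Trefethen, Y. Nakatsukasa, J. A. C. Weideman. Exponential node clustering at singularities for rational approximation, quadrature, and PDEs. *Numer. Math.*, 2021.
- D. Wu, L. Chen, T. Misiakiewicz, M. Mondelli. Improved scaling laws via weak-to-strong generalization in random feature ridge regression. arXiv:2603.05691, 2026.
- Y. Xue, J. Li, B. Mirzasoleiman. Representations shape weak-to-strong generalization: Theoretical insights and empirical predictions. ICML, 2025. arXiv:2502.00620.

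## A Main Analysis

### A.1 Notations and basic expressions

Put $T=I-S$. Since $y-SWy=(I-W)y+TWy$,
$$g(y)=-2\langle (I-W)y,TWy\rangle-\|TWy\|^2.\tag{1}$$
Let $X$ be the symmetric matrix of the first term. Then $G=X-WT^\top TW\preceq X$.

We work in an eigenbasis of $W$, with eigenvalues $w_i$, and set
$$h_i=\frac{1-w_i}{w_i}\in[0,\infty],\qquad x_i=\log h_i,\qquad s_i=\sqrt{w_i(1-w_i)}.$$
A *band* is the span of the eigenvectors whose $h_i$ lie in a given interval. On a band with $0<h_i<\infty$, write $H=\operatorname{diag}(h_i)$ and $u=Wy$. Then $y=(I+H)u$, and
$$g(y)=-2\langle Hu,Tu\rangle-\|Tu\|^2=\|Hu\|^2-\|Hu+Tu\|^2,\tag{2}$$
$$X_{ij}=-s_is_j\big(e^{(x_i-x_j)/2}\,T_{ij}+e^{(x_j-x_i)/2}\,T_{ji}\big).\tag{3}$$
For symmetric $T$, equation (3) becomes
$$\Phi_{ij}X_{ij}=-2s_is_jT_{ij},\qquad \Phi_{ij}:=\operatorname{sech}\frac{x_i-x_j}{2}.\tag{4}$$
We also define $v(x)=\max(x,-2x)$, so that $e^{-v(\log h)}=\min(h^2,1/h)$.

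We use three classical facts.

- Entrywise multiplication, written $\circ$, by a positive semidefinite matrix with unit diagonal preserves $\preceq$ and does not increase norms (Schur).
- The functions $\operatorname{sech}t$ and $t/\sinh t$ are positive definite.
- The matrix $[1/(i-j)]$ with zero diagonal has norm at most $\pi$ (Hilbert).

### A.2 Lemmas

**Lemma A.1.** *Suppose $g(y)\ge-\eta\|y\|^2$ on an orthogonal sum $\bigoplus_iE_i$, and $g(y)+\eta\|y\|^2\le a_i\|y\|^2$ on $E_i$, where $a_i\ge0$. Then $g(y)+\eta\|y\|^2\le(\sum_ia_i)\|y\|^2$ on the sum.*

*Proof.* The square root of $g(y)+\eta\|y\|^2$ is a seminorm on the sum. It is therefore at most $\sum_i\sqrt{a_i}\,\|y_i\|$, where $y_i$ is the component of $y$ in $E_i$. Apply Cauchy–Schwarz. ∎

**Lemma A.2 (Outer bands).** *On the band $h<\sqrt\eta$ we have $g(y)\le\eta\|y\|^2$. On the band $h>1/\eta$ we have $g(y)\le2\|T\|\,\eta\|y\|^2$.*

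*Proof.* On the first band, $g(y)\le\|(I-W)y\|^2\le\eta\|y\|^2$. On the second, $\|Wy\|\le\eta\|y\|$, and we apply (1). ∎

**Lemma A.3 (Zolotarev; see Beckermann and Townsend, 2017, Section 3).** *For $0<a<b$ and $k\ge1$, there are $p_1,\dots,p_k>0$ such that $B(h)=\prod_j\frac{h-p_j}{h+p_j}$ satisfies*
$$\max_{h\in[a,b]}B(h)^2\le4\exp\Big(-\frac{\pi^2k}{\log(4b/a)}\Big).$$

### A.3 Proof of Proposition 3.1

The reflection $U=2W-I$ preserves $Wy$ and negates $(I-W)y$. By (1), $g(y)+g(Uy)\le0$. Hence $G\preceq-UGU$, which gives the first claim. Also,
$$(I-W)TW=-(I-W)(SW-WS)W,\qquad 2\|(I-W)y\|\,\|Wy\|\le\|y\|^2.$$
Together with (1), these give the second claim. ∎

### A.4 The upper bound in Theorem 3.2

Let $P$ be the compression of $G+\eta I\succeq0$ to the band $\sqrt\eta\le h\le1/\eta$. The scales $x_i$ of this band lie in an interval $\mathcal I$ of length $\ell=\frac32\log\frac1\eta$.

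Since $T\succeq0$, equation (4) gives $\Phi\circ G\preceq\Phi\circ X\preceq0$ on this band. Thus $\Phi\circ P\preceq\eta I$. If $z$ is a unit top eigenvector of $P$, then $P\succeq\|P\|zz^\top$. Multiplying entrywise by $\Phi$ and evaluating at $z$ yields
$$\|P\|\sum_{i,j}\Phi_{ij}z_i^2z_j^2\le\eta.\tag{5}$$

The sum equals $\mathcal E(\mu,\mu)$, where $\mu=\sum_iz_i^2\delta_{x_i}$ is a probability measure and
$$\mathcal E(\mu,\nu)=\iint\operatorname{sech}\tfrac{x-t}{2}\,d\mu(x)\,d\nu(t)$$
is a positive semidefinite form. Let $\nu$ be Lebesgue measure on $\mathcal I$ plus a mass of $4$ at each endpoint. We have
$$\int_{\mathbb R}\operatorname{sech}\tfrac t2\,dt=2\pi,\qquad\int_d^\infty\operatorname{sech}\tfrac t2\,dt\le4e^{-d/2}\le4\operatorname{sech}\tfrac d2\quad(d\ge0).$$
The endpoint masses therefore make up for the two missing tails, and $\mathcal E(\mu,\nu)\ge2\pi$. Also $\mathcal E(\nu,\nu)\le2\pi\ell+16\pi+64$. By Cauchy–Schwarz and (5),
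$$\|P\|\le\eta\,\frac{2\pi\ell+16\pi+64}{4\pi^2}\le\eta\Big(\frac{\ell}{2\pi}+3\Big).$$
Lemmas A.1 and A.2 now give $\mathrm{Gain}+\eta\le2\eta+3\eta+\eta(\frac{\ell}{2\pi}+3)$. ∎

### A.5 The upper bound in Theorem 3.3

Set $\eta=\gamma/\Lambda^4$, $\Lambda'=\log\frac1\eta$ and $m=N_-(\eta)$. There is a subspace $\mathcal N$ of codimension $m$ on which $g(y)\ge-\eta\|y\|^2$. Cut the range $\sqrt\eta\le h\le1/\eta$ at successive ratios $\Lambda$. This gives $O(\Lambda/\log\Lambda)$ bands.

**One band.** Let $E$ be one of these bands, with left endpoint $a$, so that $a\le h\le a\Lambda$ on $E$. Put
$$\epsilon=\eta(1+a\Lambda)^2,\qquad\mathcal M=\{u\in E:(I+H)u\in\mathcal N\}.$$
Then $\mathcal M$ has codimension at most $m$ in $E$, and (2) gives
$$2\langle Hu,Tu\rangle+\|Tu\|^2\le\epsilon\|u\|^2\qquad(u\in\mathcal M).\tag{6}$$
It follows that $\|Tu\|\le(2a\Lambda+\sqrt\epsilon)\|u\|$ on $\mathcal M$. Since $a\ge\sqrt\eta$ and $\|T\|\le1$,
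$$\|Tu\|\le\min(1,4a\Lambda)\|u\|\qquad(u\in\mathcal M).\tag{7}$$

Define $q(u)=\langle u,Tu\rangle-\frac\epsilon2\langle u,H^{-1}u\rangle$ on $E$. For $p>0$ and $z\in\mathcal M$, inequality (6) gives
$$q((H+p)z)-q((H-p)z)=2p\big(2\langle Hz,Tz\rangle-\epsilon\|z\|^2\big)\le0.$$
So $q(u)\le q\big((H-p)(H+p)^{-1}u\big)$ whenever $(H+p)^{-1}u\in\mathcal M$. This requirement imposes at most $m$ linear conditions on $u$.

Apply this step successively with the shifts of Lemma A.3 for $[a,a\Lambda]$, taking
$$k=\Big\lceil\frac{\log(4\Lambda)}{\pi^2}\big(\log4+\Lambda'-v(\log a)\big)\Big\rceil .$$
This choice ensures $B^2\le\eta e^{v(\log a)}$ on the band. Require also that $B(H)u\in\mathcal M$. On a subspace of codimension at most $(k+1)m$ in $E$, we then have $q(u)\le q(B(H)u)$, and (7) gives
$$\langle u,Tu\rangle\le\tau\|u\|^2,\qquad\tau:=\frac{\epsilon}{2a}+\eta e^{v(\log a)}\min(1,4a\Lambda).$$

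The compression $T_E\succeq0$ of $T$ therefore has at most $(k+1)m$ eigenvalues above $\tau$. For $u$ in the span of its other eigenvectors, $\|T_Eu\|\le\tau\|u\|$. Since $Hu\in E$, equation (2) yields
$$g(y)\le2a\Lambda\tau\|u\|^2\le\frac{2a\Lambda\tau}{(1+a)^2}\|y\|^2\le(\Lambda^3+8\Lambda^2)\,\eta\|y\|^2.$$
The last step uses $a\min(1,a)/(1+a)^2\le e^{-v(\log a)}$.

**All bands.** In each band, intersect the subspace of tasks $y$ just found with $\mathcal N$. Intersect the two outer bands with $\mathcal N$ as well. On the sum of these spaces, Lemmas A.1 and A.2 give
$$g(y)\le O(\Lambda^4\eta/\log\Lambda)\|y\|^2<\gamma\|y\|^2$$
for $y\ne0$ and small $\gamma$. Hence $N_+(\gamma)$ is at most the codimension of the sum, which is at most $m\big(2+\sum_E(k+2)\big)$.

The values $\log a$ are spaced by $\log\Lambda$ in $[-\Lambda'/2,\Lambda']$. Comparing with an integral,
$$\sum_E(k+2)=\frac{1+o(1)}{\pi^2}\int_{-\Lambda'/2}^{\Lambda'}(\Lambda'-v(x))\,dx=\Big(\frac3{4\pi^2}+o(1)\Big)\Lambda^2.\qquad∎$$

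## B Additional Analysis

### B.1 The finite-sample gain

The following lemma connects $G$ to XLM's setting. No other proof depends on it.

**Lemma B.1.** *Assume the hypotheses of XLM's Theorem 3.8. Let $z=\hat y/\sqrt{\hat n}$ be the normalized vector of true labels, and suppose $\mathbb E[y^2]=\|z\|^2+o(1)$ with high probability. Then, with high probability, $\mathrm{Err}_{\rm w}-\mathrm{Err}_{\rm w2s}=\langle z,Gz\rangle+o(1)$, where $G$ is formed from $W=P_{\rm w}$ and $S=P_{\rm s}$.*

*Proof.* Lemma numbers in this proof refer to XLM. Let $\psi$ be the normalized vector of weak labels and $\theta$ the student's weights. Their Lemmas B.5, A.12 and A.13 give, respectively,
$$\mathrm{Err}_{\rm w}=\|z-Wz\|^2+o(1),\qquad\psi=Wz+o(1),\qquad\theta^\top\Sigma_{\rm s}\theta=\|S\psi\|^2+o(1).$$
The proof of the last also shows that the non-principal part of $\theta$ contributes a function of $L^2$ norm $o(1)$.

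Let $R$ be the matrix of strong principal representations divided by $\sqrt{\hat n}$, and let $b=\beta_{\rm s}+\hat\gamma_{\rm s}$. By their Lemma A.5, the principal part of $\theta$ is
$$\theta'=R(R^\top R+bI)^{-1}\psi+o(1).$$
Let $\rho$ be the smallest principal eigenvalue. Their concentration condition gives $\|\theta'\|=O((\rho+b)^{-1/2})$, and shows that $Rz$ is within $o(\rho+b)$ of the principal part of $\mathbb E[h_{\rm s}y]$. Therefore
$$\theta^\top\mathbb E[h_{\rm s}y]=\theta'^\top Rz+o(1)=\langle S\psi,z\rangle+o(1).$$
Expanding the squared error gives $\mathrm{Err}_{\rm w2s}=\|z-SWz\|^2+o(1)$. ∎

### B.2 The upper bound in Theorem 4.1

Here $S=S_L\cdots S_1$. Let $D(u)=\|u\|^2-\|Su\|^2\ge0$. Then
$$2\langle u,Tu\rangle=\|Tu\|^2+D(u).\tag{8}$$

Write $T_i=I-S_i$, $u_i=S_i\cdots S_1u$ and $e_i(u)=\langle u_{i-1},T_iu_{i-1}\rangle^{1/2}$. Since $T_i^2\preceq T_i\preceq I-S_i^2$, we have $\|T_iu_{i-1}\|\le e_i(u)$ and $\sum_ie_i(u)^2\le D(u)$. Expand $Tu=\sum_iT_iu_{i-1}$, and in the $i$-th term of $\langle z,Tu\rangle$ write $z=z_{i-1}+\sum_{j<i}T_jz_{j-1}$. This gives
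$$|\langle z,Tu\rangle|\le\sum_{j\le i}e_j(z)e_i(u)\le L\sqrt{D(z)D(u)}\le2L\sqrt{\langle z,Tz\rangle\langle u,Tu\rangle}.\tag{9}$$

Consider a band $E$ with $a\le h\le a(1+\Delta)$ and $\Delta\le1$. For $u\in E$, write $Hu=au+z$, where $z\in E$ and $\|z\|\le a\Delta\|u\|$. We claim that $g(y)\le4\eta\|y\|^2$ on $E$ in each of two cases.

*Case 1: $\Delta\le1/(4L)$.* Let $r$ be the maximum of $\langle u,Tu\rangle$ over unit $u\in E$. By (2) and (9),
$$g(y)\le-2a\langle u,Tu\rangle+ar\|u\|^2.$$
At the maximizer, $\mathrm{Harm}\le\eta$ forces $ar\le4\eta(1+a)^2$. For every $u\in E$ we then get $g(y)\le ar\|u\|^2\le4\eta\|y\|^2$.

*Case 2: $\Delta^2\le\eta e^{v(\log a)}$.* By (2) and (8),
$$g(y)\le-(1+a)\|Tu\|^2+2a\Delta\|u\|\|Tu\|\le\frac{a^2\Delta^2}{(1+a)^3}\|y\|^2\le\eta\|y\|^2.$$

Now take an integer $j$ such that $[j,j+1]$ meets the middle range of scales $[-\frac12\log\frac1\eta,\log\frac1\eta]$. The function $v$ is 2-Lipschitz and $v(j)\ge|j|$. So this interval can be cut into $O(\min(L,\eta^{-1/2}e^{-|j|/2}))$ bands of the above kinds. Summing over $j$ gives $O\big(L_*\log\frac{2}{L_*^2\eta}\big)$ bands in total. Lemmas A.1 and A.2, with $\|T\|\le2$, complete the proof. ∎

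### B.3 The upper bound in Theorem 5.1

Clip the eigenvalues of $W$ to $[\delta^2,1-\delta^2]$. This changes $G$ and the commutator by $O(\delta^2)$. Afterwards $|x_i|\le\ell/2$, where $\ell=4\log\frac1\delta$.

Let $Q=TW-WT$, so that $\|Q\|\le\delta+O(\delta^2)$ and $Q_{ij}=2s_is_j\sinh(\frac{x_i-x_j}2)T_{ij}$. Equation (4) and the identity $\cosh t=1+\tanh(t/2)\sinh t$ give
$$X_{ij}=-2s_is_jT_{ij}-\tanh\Big(\frac{x_i-x_j}4\Big)Q_{ij}.$$
The first term defines a negative semidefinite matrix. For the second, use the classical sine transform
$$\tanh\frac x4=\int_0^\infty\frac{4\sin(tx)}{\sinh(2\pi t)}\,dt.$$

Entrywise multiplication by $\sin(t(x_i-x_j))$ has norm at most $1$, because it is $\frac1{2\mathrm i}$ times a difference of two unitary conjugations. It also has norm at most $t\ell$, by the expansion $\sin tx_i\cos tx_j-\cos tx_i\sin tx_j$. Therefore
$$\lambda_{\max}(X)\le\|Q\|\int_0^\infty\frac{4\min(1,t\ell)}{\sinh(2\pi t)}\,dt\le\|Q\|\Big(\frac2\pi\log\ell+O(1)\Big).$$
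Since $G\preceq X$, the bound follows. ∎

## C Proofs of the Extremal Examples

### C.1 The example in Theorem 3.2

Let $\Lambda=\log\frac1\eta$. Take a maximal grid $x_1,\dots,x_n$ of spacing $1/\Lambda$ in the interval $\{x:v(x)\le\Lambda-4\log\Lambda\}$. These scales define $W$, and $n=\frac32\Lambda^2-O(\Lambda\log\Lambda)$. Set
$$\eta'=\Big(1-\frac1\Lambda\Big)\eta,\qquad\theta=\frac{\eta'}{1+2\pi\Lambda},\qquad T_{ij}=\frac{(\eta'I-\theta\Phi)_{ij}}{2s_is_j}.$$
By comparison with an integral, the row sums of $\Phi$ are less than $1+2\pi\Lambda$. Hence $T\succ0$. By (4),
$$X=\theta\mathbf 1\mathbf 1^\top-\eta'I.$$

The matrix $[\,|X_{ij}|\,]$ has norm $O(\eta\Lambda)$, and
$$|T_{ij}|=|X_{ij}|\,\frac{(1+h_i)(1+h_j)}{h_i+h_j}\le|X_{ij}|\,\frac{(1+h_j)^2}{h_j}.$$
On the grid, $h_j\ge\Lambda^2\sqrt\eta$ and $(1+h_j)^3/h_j^2\le8e^{v(x_j)}\le8/(\Lambda^4\eta)$. Consequently,
$$\|TW\|=O(\sqrt\eta/\Lambda),\qquad\|T(I-W)^{-1}\|=O(\Lambda^{-3}).$$

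The second bound gives $T\preceq I$, so $S=I-T$ is admissible. It also gives $\|y-Sy\|^2=O(\Lambda^{-6})\|y-Wy\|^2$ for every $y$. The first bound gives $\|G-X\|=O(\eta/\Lambda^2)$. Thus $\mathrm{Harm}\le\eta$ for small $\eta$, and
$$\mathrm{Gain}\ge\theta n-O(\eta)=\frac{3}{4\pi}\eta\Lambda-O(\eta\log\Lambda).\qquad∎$$

### C.2 The example in Theorem 3.3

**Nodes.** Put
$$\Lambda_0=\Lambda-5\log\Lambda,\qquad\rho(x)=\frac{(\Lambda_0-v(x))_+}{\pi^2},\qquad n=\Big\lfloor\int\rho\Big\rfloor=\Big\lfloor\frac{3\Lambda_0^2}{4\pi^2}\Big\rfloor.$$
For $1\le i\le n$, choose $t_i$ with $\int_{-\infty}^{t_i}\rho=i-\frac12$. Set
$$a_i=e^{t_i},\qquad B_i=\prod_{j\ne i}\frac{a_i-a_j}{a_i+a_j}.$$

The function $\phi(t)=-\log\tanh^2(t/2)$ decreases in $|t|$, has integral $\pi^2$, and has a finite first absolute moment. Each gap between consecutive nodes has $\rho$-mass one. Bound $\phi(t_j-t_i)$ by the $\rho$-average of $\phi(\cdot-t_i)$ over the gap adjacent to $t_j$ on the side of $t_i$. Since $\rho$ is Lipschitz with an absolute constant,
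$$-\log B_i^2=\sum_{j\ne i}\phi(t_j-t_i)\le\int\phi(t-t_i)\rho(t)\,dt\le\Lambda_0-v(t_i)+O(1).$$
As $n\le\Lambda^2$, for small $\gamma$ this yields
$$\min(a_i^2,1/a_i)\,B_i^2\ge\Omega(\Lambda^5\gamma)>32n^2\gamma.\tag{10}$$

**The pair.** Let $A=\operatorname{diag}(a_i)$ and $b_i=\sqrt{\min(a_i,a_i^2)/n}$. Define
$$H=\big(A^2+4\gamma(I+A)^2\big)^{1/2},\qquad W=(I+H)^{-1},\qquad T=(A^2+bb^\top)^{1/2}-H.$$
For $\gamma\le\frac14$, the diagonal matrices satisfy $I+H\preceq2(I+A)$. By (2),
$$g(y)=4\gamma\|(I+A)u\|^2-\langle b,u\rangle^2\ge\gamma\|y\|^2-\langle b,u\rangle^2.$$
So $G$ has at least $n-1$ eigenvalues that are at least $\gamma$.

**Admissibility.** It remains to check $0\prec T\preceq I$. Let $R_t=(A^2+t^2I)^{-1}$. The integral formula for the square root and the Sherman–Morrison formula give
$$(A^2+bb^\top)^{1/2}-A=\frac2\pi\int_0^\infty\frac{t^2\,R_tbb^\top R_t}{1+b^\top R_tb}\,dt.$$
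The denominator lies in $[1,2]$. Without it, the right side equals $Y=[\,b_ib_j/(a_i+a_j)\,]$. Hence
$$\tfrac12Y-(H-A)\preceq T\preceq Y.$$
Since $\operatorname{tr}Y\le\frac12$, we get $T\preceq I$.

Cauchy's determinant formula gives $(Y^{-1})_{ii}=2a_i/(b_i^2B_i^2)$. A positive definite $n\times n$ matrix is at most $n$ times its diagonal part. Applying this to $Y^{-1}$ and inverting, we obtain
$$\tfrac12Y\succeq\operatorname{diag}\Big(\frac{b_i^2B_i^2}{4na_i}\Big)\succ\operatorname{diag}\Big(\frac{2\gamma(1+a_i)^2}{a_i}\Big)\succeq H-A.$$
The strict inequality follows from (10) and $\min(a,a^2)/(1+a)^2\ge\frac14\min(a^2,1/a)$. Thus $T\succ0$.

Finally, the remaining eigenvalue of $G$ is negative. Otherwise $\mathrm{Harm}=0$, and Theorem 3.2 would force $\mathrm{Gain}=0$. ∎

### C.3 The example in Theorem 4.1

**Lemma C.1.** *Let $F$ be diagonal and $Z$ skew-symmetric, both $n\times n$ with norm at most $1$. For each $k\ge1$ there are $3k$ orthogonal projections of $\mathbb R^n\oplus\mathbb R^{2n}$ whose product maps $\mathbb R^n$ into itself and acts there as*
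$$I-FZF-\tfrac2kF^2+O(\|F\|^4).$$

*Proof.* Let
$$A=\begin{pmatrix}F\\0\end{pmatrix},\qquad B=\begin{pmatrix}ZF\\(I-Z^\top Z)^{1/2}F\end{pmatrix}.$$
Let $M_0,\dots,M_{3k}$ traverse the triangle $0\to A\to B\to0$ with $k$ equal steps per side. Project successively onto the graphs of $M_1,\dots,M_{3k}$. The $i$-th projection sends $(x,M_{i-1}x)$ to $(x',M_ix')$, where
$$x'=x-(I+M_i^\top M_i)^{-1}M_i^\top(M_i-M_{i-1})x.$$
Each correction has norm $O(\|F\|^2/k)$. The product is therefore
$$I-\sum_iM_i^\top(M_i-M_{i-1})+O(\|F\|^4).$$
A side from $U$ to $V$ contributes to the sum
$$\tfrac12(V^\top V-U^\top U)+\tfrac12(U^\top V-V^\top U)+\tfrac1{2k}(V-U)^\top(V-U).$$
Since $A^\top A=B^\top B=F^2$ and $A^\top B=-B^\top A=FZF$, the three sides add up to $FZF+\frac2kF^2$. ∎

Let $k\ge1$ be an integer with $k\sqrt\eta\le\frac13$. Put $n=\lfloor k\log\frac1{k\sqrt\eta}\rfloor$. Give $W$ the scales $x_i=i/k$ on $\mathbb R^n$, and let $W=0$ on $\mathbb R^{2n}$. Choose
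$$F=\sqrt{\pi k\eta}\,\operatorname{diag}(1/s_i),\qquad Z_{ii}=0,\qquad Z_{ij}=-\frac1{2\pi k\sinh\frac{i-j}{2k}}\quad(i\ne j).$$
The matrix $Z$ is the entrywise product of $[-1/(\pi(i-j))]$ with the kernel $t/\sinh t$ evaluated at $t=\frac{i-j}{2k}$. Hence $\|Z\|\le1$. Also $s_i^{-2}\le4h_i\le4/(k\sqrt\eta)$, so $\|F\|^2\le4\pi\sqrt\eta$.

Take the projections of Lemma C.1 as the students. Then $G$ vanishes on $\mathbb R^{2n}$, and on $\mathbb R^n$ we have
$$T=FZF+\tfrac2kF^2+O(\eta),\qquad\|T\|^2=O(\eta).$$
By (3), the term $FZF$ contributes exactly $\eta$ to each off-diagonal entry of $X$. The term $\frac2kF^2$ contributes $-4\pi\eta$ to each diagonal entry. Hence
$$\|G-\eta\mathbf 1\mathbf 1^\top\|\le c_1\eta$$
for an absolute constant $c_1\ge1$. This chain has $\mathrm{Harm}\le c_1\eta$ and $\mathrm{Gain}\ge(n-c_1)\eta$.

Apply the construction with $\eta/c_1$ in place of $\eta$ and with $k=\lfloor L_*/3\rfloor$, padding the chain with identity maps. Then $n=\Omega\big(L_*\log\frac2{L_*^2\eta}\big)$, which proves the lower bound once $L_*$ exceeds an absolute constant. For smaller $L_*$, the example of Section C.1 suffices. ∎

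### C.4 The example in Theorem 5.1

Let $n=\lfloor\log_4\frac1{2\delta}\rfloor$ and $w_i=4^{-i}$ for $1\le i\le n$. Define
$$T_{ii}=\frac\delta{w_i},\qquad T_{ij}=-\frac{\delta}{\pi\,|i-j|\,|w_i-w_j|}\quad(i\ne j).$$
The commutator $TW-WT$ has off-diagonal entries $-\delta/(\pi(i-j))$ and zero diagonal, so its norm is at most $\delta$.

The matrix $W^{1/2}TW^{1/2}$ has diagonal entries $\delta$. Its absolute off-diagonal row sums are at most
$$\frac{2\delta}\pi\sum_{l\ge1}\frac1{2^l-2^{-l}}\le\frac{8\delta}{3\pi}<\delta.$$
Thus $0\prec T\preceq2\delta W^{-1}\preceq I$, and $S=I-T$ is admissible.

By (1),
$$G=-(TW+WT)+W(2T-T^2)W\succeq-(TW+WT).$$
The last matrix has diagonal entries $-2\delta$ and off-diagonal entries at least $\delta/(\pi|i-j|)$. Evaluating at $\mathbf 1/\sqrt n$ gives
$$\mathrm{Gain}\ge\frac{2\delta}\pi\sum_{l=1}^{n-1}\frac{1-l/n}{l}-2\delta=\frac2\pi\,\delta\log\log\frac1\delta-O(\delta).\qquad∎$$
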